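# Admissible Orders for Probabilities of Causation with Vector Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

*Probabilities of causation* (PoC) for vector outcomes are identified by assuming that the causal model is monotone with respect to some total order on the outcome space. In this paper, we study when such an order exists and what it can look like, requiring only that it be Borel. For a binary treatment, it exists exactly when the counterfactual map is dissipative, which includes all quadratic optimal transport maps. For a continuous treatment whose effects connect all outcomes, every such order is lexicographic in smooth coordinates, and the model is triangular in those coordinates. In addition, for an open dense set of continuous-treatment models, the identification formula for PoC with evidence has an error bounded away from zero over all orders. Finally, we apply the results to multivariate regression models.

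## 1 Introduction

*Probabilities of causation* (PoC) measure how likely it is that a treatment was necessary or sufficient for an outcome [Pearl, 1999]. For binary variables, they are identified under exogeneity and monotonicity [Tian and Pearl, 2000]. Kawakami et al. [2024] carried them over to continuous and vector variables. They put a total order on the outcome vectors and assume that the structural function is monotone in the noise for this order. The order is arbitrary, with the lexicographic order and an order by Mahalanobis distance given as examples. Recent work on monotonicity concerns scalar outcomes, where the order is given [Chaoge et al., 2026; Hashimoto et al., 2026; Kawakami and Tian, 2026].

In this paper, we ask: *for a given causal model, does such an order exist, and what can it look like?* We call these orders *admissible*. Each admissible order determines all counterfactuals from the interventional distributions. The freedom to choose an order therefore seems to offer many ways of identifying vector counterfactuals.

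For a binary treatment, we show that this freedom is real. Our main theorem shows that it disappears for a continuous treatment whose effects connect all outcomes. Every admissible order, although only assumed to be Borel, is then lexicographic in smooth coordinates. Thus, an order on the *values* of the outcome forces a recursive order on its *transformed components*.

We further consider approximate monotonicity. With a binary treatment, some order is always nearly admissible. With a continuous treatment and at least two outcomes, generically none is.

It is known that triangular monotone models identify counterfactuals through the Knothe–Rosenblatt map [Rosenblatt, 1952; Chen and Du, 2025; De Lara and Ganassali, 2025]. These works assume the triangular form, whereas we derive it. The closest representation theorems for orders assume compatibility with a vector space structure [Hausner and Wendel, 1952] or o-minimal definability [Ramakrishnan, 2013]. A general Borel order has a lexicographic representation that is only Borel and may have transfinite length [Harrington et al., 1988]. We obtain a smooth representation whose length is the dimension, for nonlinear models. The idea of obtaining smoothness from a group action appears in Gårding [1947] and Repovš et al. [1996].

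Finally, we work out the admissible orders of multivariate regression models. All proofs are in Appendix A.

## 2 Background and Notation

We write $\Omega_Y$ for the domain of $Y$ and $\mathbb I$ for an indicator. *Smooth* means $C^\infty$. The terms *null*, *conull* and *a.e.* refer to Lebesgue measure, or to volume on a manifold.

**Structural causal model.** We consider $Y:=f(X,U)$ with $X$ independent of $U$. Covariates are held fixed and suppressed. The potential outcomes are $Y_x=f_x(U)$, where $f_x=f(x,\cdot)$. Throughout, we assume a smooth version of the invertibility and common support in Assumptions 4.4 and 4.5 of Kawakami et al. [2024].

**Assumption 2.1** (Regularity). *$\Omega_U$ and $\Omega_Y$ are connected open subsets of $\mathbb R^d$, $U$ has an a.e. positive density, and each $f_x:\Omega_U\to\Omega_Y$ is a smooth diffeomorphism.*

We call the treatment *continuous* if $\Omega_X$ is a connected open subset of a Euclidean space, $X$ has an a.e. positive density, and $f$ is jointly smooth.

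**Counterfactual maps.** The map $T_{x',x}=f_{x'}\circ f_x^{-1}$ sends $Y_x$ to $Y_{x'}$. These maps generate a group $\Gamma$. We let $\overline\Gamma$ be the group of smooth diffeomorphisms that are limits of elements of $\Gamma$. Here a limit means $C^1$ convergence on compact sets of both the maps and their inverses.

**Total orders.** An *order* $\prec$ is a strict total order on $\Omega_Y$ whose graph is Borel. It has the conditional CDF $\rho(y;x)=\mathbb P(Y_x\prec y)$. The lexicographic order is denoted by $<_{\rm lex}$.

**Definition 2.1** (Admissible order). *A map $g$ is a.e. increasing if $y\prec z$ implies $gy\prec gz$ for all $y,z$ in some conull set. An order is admissible if every $T_{x',x}$ is a.e. increasing.*

Monotonicity over $f$ (Assumption 4.3 or 4.4 of Kawakami et al. [2024]) implies admissibility. Conversely, the admissible orders constructed below need only one exceptional null set. Pulling them back by some $f_{x_0}$ gives orders on $\Omega_U$ for which every $f_x$ is almost surely increasing.

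**PoC with evidence.** Under monotonicity, Theorem 5.1(B) of Kawakami et al. [2024] gives the probability of necessity and sufficiency (PNS) with evidence as

$$\mathbb P(Y_{x_0}\prec y\preceq Y_{x_1}\mid Y=y',X=x')=\mathbb I\big(\rho(y;x_1)\le\rho(y';x')<\rho(y;x_0)\big).\tag{1}$$

## 3 Admissible Orders for Binary Treatments

We begin with $\Omega_X=\{0,1\}$ and write $T=T_{1,0}$.

**Theorem 3.1** (Existence of an admissible order). *The following are equivalent.*

1. *An admissible order exists.*
2. *Some Borel score $L:\Omega_Y\to\mathbb R$ satisfies $L(Y_1)>L(Y_0)$ almost surely on $\{Y_1\ne Y_0\}$.*
3. *$T$ is dissipative off its fixed points. That is, for some Borel set $S$, the sets $T^nS$ $(n\in\mathbb Z)$ are disjoint and their union is $\{y:Ty\neq y\}$ up to a null set.*

The necessity of the third condition is a form of a known obstruction to extending Borel partial orders [Kanovei, 1998]. The second condition holds for the optimal transport maps of Brenier [1991]:

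**Corollary 3.1.** *If $T$ is the gradient of a convex function, an admissible order exists.*

Theorem 3.1 also shows that an admissible order identifies more than PoC, for any treatment space:

**Corollary 3.2.** *Two models with the same distributions of $Y_x$ and a common admissible order have the same counterfactual maps.*

**Example 3.1.** Let $T$ be the rotation of $\mathbb R^2$ by $90^\circ$, multiplied by $1/2$. The score $L(y)=-|y|$ shows that an admissible order exists. However, $T$ is not triangular in any smooth coordinates, because its Jacobian at the fixed point has non-real eigenvalues.

## 4 Admissible Orders for Continuous Treatments

In this section, we show that orders like the one in Example 3.1 cannot occur once the treatment can move the outcome in every direction.

### 4.1 Definition and Assumption

**Definition 4.1** (Triangular coordinates). *Triangular coordinates are a smooth diffeomorphism $\Phi=(\varphi_1,\dots,\varphi_d)$ of $\Omega_Y$ onto an open subset of $\mathbb R^d$ such that every counterfactual map $T$ has the form*

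$$\Phi\circ T\circ\Phi^{-1}(t)=\big(\tau_1(t_1),\tau_2(t_1,t_2),\dots,\tau_d(t_1,\dots,t_d)\big),$$

*with $\tau_k$ strictly increasing in $t_k$.*

Put $Z=\Phi(Y)$ and $V=\Phi(Y_{x_0})$. The model then reads $Z_k=g_k(X,Z_1,\dots,Z_{k-1},V_k)$, with $g_k$ increasing in $V_k$. This is a recursive system of scalar monotone equations.

**Assumption 4.1** (Reachability). *For each $y\in\Omega_Y$, there are a smooth finite-dimensional family $(W_\theta)$ in $\overline\Gamma$ and a parameter $\theta_0$ such that $W_{\theta_0}=\mathrm{id}$ and $\theta\mapsto W_\theta y$ is a submersion at $\theta_0$.*

**Lemma 4.1.** *For a continuous treatment, Assumption 4.1 holds if $\Gamma$ is transitive on $\Omega_Y$. In turn, $\Gamma$ is transitive if, for each $y$, the marginal effects $(\partial_{x^j}f)(x,f_x^{-1}y)$ span $\mathbb R^d$ as $x$ and $j$ vary.*

A scalar treatment can suffice. For $Y=m(X)+U$, it is enough that the dose–response curve $m$ lie in no hyperplane. Section 6 shows that even three treatment values can satisfy Assumption 4.1.

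### 4.2 Representation Theorem

**Theorem 4.1** (Every admissible order is lexicographic). *Under Assumption 4.1, an order $\prec$ is admissible if and only if there are triangular coordinates $\Phi$ such that*

$$y\prec z\iff\Phi(y)<_{\rm lex}\Phi(z)$$

*for all $y,z$ in a conull set. In particular, an admissible order exists if and only if triangular coordinates exist.*

The main point is the smoothness of $\Phi$. The rank of $y$ is the integral of a test function over $\{z:z\prec y\}$. Moving $y$ by a counterfactual map has the same effect as moving the test function, so the rank is smooth in $y$. This gives $\varphi_1$. We repeat the argument inside the level sets of $\varphi_1$, and continue for $d$ steps.

**Corollary 4.1.** *Under Assumption 4.1, an admissible order can exist only if $\Omega_Y$ is contractible. An order that ranks outcomes by Mahalanobis distance is never admissible, however ties are broken.*

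Without reachability, the representation still holds on the orbits $\Gamma y$. Each orbit is an immersed manifold, and all potential outcomes of a subject lie on one orbit.

**Theorem 4.2** (Representation on orbits). *Let the treatment be continuous and let $\prec$ be admissible. For a.e. $y$, the orbit $O=\Gamma y$ has triangular coordinates $\Phi:O\to\mathbb R^{\dim O}$ in which $\prec$ is lexicographic on a conull subset of $O$.*

## 5 Approximately Admissible Orders

An analyst may be content with an order for which formula (1) is usually correct.

### 5.1 Rank Discrepancy

**Definition 5.1** (Rank discrepancy). *Let $\tilde X$ be a copy of $X$ independent of $(X,U)$. We define*

$$\Delta(\prec)=\mathbb E\,\big|\rho(Y_X;X)-\rho(Y_{\tilde X};\tilde X)\big|.$$

Admissible orders have $\Delta=0$. In general, $\Delta$ is an error probability for (1).

**Lemma 5.1.** *Take $(Y,X)$ as the evidence. Given $\tilde X=\tilde x$, draw the threshold $y$ independently from the distribution of $Y_{\tilde x}$. Then $\Delta(\prec)$ is the probability that (1) is wrong for at least one of the queries $(x_0,x_1)=(X,\tilde X)$ and $(x_0,x_1)=(\tilde X,X)$.*

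### 5.2 Gap Theorems

We call a smooth submersion $\varphi:\Omega_Y\to\mathbb R$ an *invariant index* if $\varphi(y)<\varphi(z)$ implies $\varphi(gy)<\varphi(gz)$ for all $g\in\Gamma$. The infima below run over all orders.

**Theorem 5.1** (Smallest rank discrepancy).

**(A).** *For a binary treatment, $\inf\Delta=0$ in every model.*

**(B).** *For a continuous treatment with $\Gamma$ transitive, $\inf\Delta=0$ if and only if an invariant index exists. In this case, the infimum is attained.*

**Theorem 5.2** (Generic failure for all orders). *Let the treatment be continuous and $d\geq2$. Every $f$ has arbitrarily $C^\infty$-small perturbations, supported in a fixed compact set, for which $\inf\Delta>0$. For each of them, $\inf\Delta>0$ also holds in all models sufficiently $C^1$-close to it on that set.*

**Remark.** Kawakami et al. [2024] also use monotonicity over $Y_x$ (their Assumption 4.2), and their Theorem 4.1 states that it is equivalent to monotonicity over $f$. This equivalence does not hold. Apply Theorem 5.2 to $f(x,u)=u+xe_1$ with scalar $x$ and Gaussian $U$. After a small perturbation, the first component of $Y_x$ still increases in $x$, so monotonicity over $Y_x$ holds for $<_{\rm lex}$. Yet no order is admissible, and (1) fails with positive probability.

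## 6 Application to Regression Models

**Model.** We consider $Y=m(X)+A(X)U$ with invertible matrices $A(x)$ and $\Omega_U=\Omega_Y=\mathbb R^d$. Fix a baseline treatment $x_0$.

**Theorem 6.1.** *Suppose that $\overline\Gamma$ contains all translations. An admissible order exists if and only if the matrices $A(x)A(x_0)^{-1}$ are lower triangular with positive diagonal in a common real basis. Every admissible order is lexicographic in such a basis on a conull set.*

The hypothesis holds if $A$ is constant along a path of treatments on which $m$ is smooth and lies in no hyperplane.

**Vector quantile regression.** Let $U$ be standard Gaussian and $A(x)=\Sigma(x)^{1/2}$, with $\Sigma(x_0)=I$. This is a Gaussian vector quantile model [Carlier et al., 2016]. Each pair $\{x_0,x\}$ has an admissible order by Corollary 3.1. Under the hypothesis of Theorem 6.1, a single order serves all treatments *if and only if the covariances $\Sigma(x)$ commute*. Indeed, symmetric matrices that preserve a full flag are diagonal in an orthonormal basis adapted to it.

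**Three treatments.** Let $Y_0=U$, $Y_1=AU$ and $Y_2=U+b$. Assume that $A$ has spectral radius less than one and that the vectors $A^nb$ span $\mathbb R^d$.

The group $\Gamma$ contains the translations by $A^nb$ for $n\in\mathbb Z$. The closed additive group that they generate has an open identity component, which is an $A$-invariant subspace. Since $A^nb\to0$, this subspace contains $A^nb$ for large $n$. It therefore contains $b$ and equals $\mathbb R^d$.

By Theorem 6.1, an admissible order exists exactly when all eigenvalues of $A$ are real and positive. Thus, adding one shifted treatment arm to Example 3.1 removes every admissible order.

## 7 Conclusion

We characterized the orders that can support the monotonicity assumption for vector outcomes. A binary treatment allows a wide class of orders. Under reachability, the assumption is equivalent to a triangular structure in smooth coordinates, so justifying an order amounts to justifying that structure.

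Our results concern smooth invertible models and do not cover discrete outcomes. Without reachability, Theorem 4.2 gives only a necessary condition. The gaps in Section 5 come from compactness, and explicit lower bounds remain open.

## Appendix A: Proofs

The a.e. increasing diffeomorphisms form a group, because the order is total and diffeomorphisms preserve null sets. We also use two elementary facts.

**Lemma A.1.** *Let $\nu$ be an atomless probability measure and $r(y)=\nu\{z:z\prec y\}$. Then $r$ is uniform on $[0,1]$ under $\nu$, and $z\prec y\iff r(z)<r(y)$ for $\nu\otimes\nu$-almost all pairs.*

*Proof.* The moment $\int r^n d\nu$ is the probability that the first of $n+1$ independent draws is the largest, which is $1/(n+1)$. Hence $r$ is uniform. The second claim follows because $r$ is nondecreasing and ties have probability zero. ∎

**Lemma A.2.** *Let $(W_\theta)$ be a smooth family of maps of a manifold $P$, with $W_{\theta_0}=\mathrm{id}$ and $\theta\mapsto W_\theta p_0$ a submersion at $\theta_0$. There are neighborhoods $\Theta$ of $\theta_0$ and $N$ of $p_0$ such that, for each $p_1\in N$, the map $\theta\mapsto W_\theta p_1$ is a submersion on $\Theta$ whose image contains $N$. Thus, a Borel property that holds at $W_\theta p_1$ for a.e. $\theta$ holds a.e. in $N$. If $\theta$ is restricted to a suitable slice of dimension $\dim P$, these maps can be taken to be diffeomorphisms onto their images.*

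*Proof.* Apply the submersion theorem, or the inverse function theorem on the slice, to $(\theta,p)\mapsto(W_\theta p,p)$ at $(\theta_0,p_0)$. ∎

### A.1 Proofs in Section 3

We use the following theorem of Harrington et al. [1988]. Every Borel total order on a Polish space has a Borel order embedding into the lexicographically ordered space $\{0,1\}^\alpha$, for some countable ordinal $\alpha$.

**Proof of Theorem 3.1.** Every conull set contains a $T$-invariant conull Borel set. We restrict to such a set, and let $D$ be its set of non-fixed points.

$(1\Rightarrow3)$. For $y\in D$, the sequence $(T^ny)_{n\in\mathbb Z}$ is strictly monotone. Let $e$ be an embedding as above. Let $\beta(y)$ be the least index $\beta$ at which $e_\beta(T^ny)$ depends on $n$. This index is Borel and constant on orbits.

All earlier coordinates are constant along the orbit. Hence $e_{\beta(y)}(T^ny)$ is monotone in $n$ and changes value exactly once. The set
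$$S=\{y\in D:e_{\beta(y)}(y)\ne e_{\beta(y)}(Ty)\}$$
therefore meets each orbit in $D$ exactly once. These orbits are infinite, so the sets $T^nS$ partition $D$.

$(2\Rightarrow3)$. Enumerate the rationals. For $y\in D$, let $q(y)$ be the first rational strictly between the infimum and supremum of $L$ on the orbit of $y$. Take $S=\{y\in D:L(y)\le q(y)<L(Ty)\}$.

$(3\Rightarrow1,2)$. Order the points $T^ns$, with $s\in S$, lexicographically by $(s,n)$. Place all other points below them, ordered by $<_{\rm lex}$. Almost all of those other points are fixed, so this order is admissible. For the score, take $L(T^ns)=n$ and $L=0$ elsewhere. ∎

**Proof of Corollary 3.1.** Let $T=\nabla\psi$ and $L(y)=\psi(y)-|y|^2/2$. Convexity gives $\psi(Ty)-\psi(y)\ge\langle Ty,Ty-y\rangle$. Hence $L(Ty)-L(y)\ge|Ty-y|^2/2$, which is the usual estimate for a proximal step. ∎

**Proof of Corollary 3.2.** Let $T$ and $\tilde T$ be the two maps from $x$ to $x'$. Then $g=\tilde T^{-1}T$ is a.e. increasing and preserves the distribution of $Y_x$. Apply Theorem 3.1 to $g$. The disjoint sets $g^nS$ have equal probability, so they are null. Thus $g=\mathrm{id}$ a.e., and everywhere by continuity. ∎

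### A.2 Proofs in Section 4

For $\theta=(x_1',x_1,\dots,x_m',x_m)\in\Omega_X^{2m}$, define the *chain*
$$C_\theta=T_{x_1',x_1}\circ\dots\circ T_{x_m',x_m}.$$
Every element of $\Gamma$ is a chain.

**Proof of Lemma 4.1.** Fix $y$. If $\Gamma$ is transitive, the images of the countably many maps $\theta\mapsto C_\theta y$, $m\ge1$, cover $\Omega_Y$. By Sard's theorem, one of them has a regular point $\theta_1$. Prepend the chain for $C_{\theta_1}^{-1}$. This gives a parameter $\theta_0$ with $C_{\theta_0}=\mathrm{id}$ at which the longer chain map is a submersion.

If marginal effects at $x_1,\dots,x_d$ span $\mathbb R^d$ at $y$, then $\theta\mapsto C_\theta y$ is a submersion at $(x_1,x_1,\dots,x_d,x_d)$. All orbits are therefore open, and connectedness gives transitivity. ∎

For the next two lemmas, $M$ is a connected Riemannian manifold of dimension $d$ with an order $\prec$, and
$$h(y,z)=\mathbb I(z\prec y).$$
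Let $G$ be a group of smooth diffeomorphisms that satisfies Assumption 4.1 in place of $\overline\Gamma$. Its orbits are open, so it is transitive. Let $G_0\subset G$ be a subgroup such that every element of $G$ is a limit of elements of $G_0$.

Call a smooth submersion $\pi:M\to\mathbb R^k$ *invariant* if
$$\pi(y)<_{\rm lex}\pi(z)\ \Longrightarrow\ \pi(gy)<_{\rm lex}\pi(gz)\qquad(g\in G).$$
We allow $k=0$. Using also $g^{-1}$, we see that $G$ permutes the fibers $F_y=\pi^{-1}(\pi(y))$.

Let $\sigma$ be the volume on the fibers. The manifold $E=\{(y,z):\pi(y)=\pi(z)\}$ carries the measure $dy\,\sigma(dz)$, which has a smooth positive density. Both projections $E\to M$ are submersions, so preimages of null sets are null.

**Lemma A.3** (One more coordinate). *Let $\pi$ be invariant with $k<d$. Suppose that, for every $g\in G_0$,*
$$h(gy,gz)=h(y,z)\quad\text{a.e. on }E.\tag{2}$$
*Then there is a smooth $\varphi:M\to\mathbb R$ such that $(\pi,\varphi)$ is an invariant submersion. Moreover, on a conull subset of $M$, the conditions $\pi(y)=\pi(z)$ and $\varphi(y)<\varphi(z)$ imply $y\prec z$.*

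*Proof.* **Step 1: (2) holds for all $g\in G$.** Let $g_n\in G_0$ converge to $g$, and let these maps act diagonally on $E$. For $\chi\in C_c(E)$, a change of variables gives
$$\int_E h\chi=\int_E(h\circ g_n)\chi=\int_E h\cdot(\chi\circ g_n^{-1})\,j_n,$$
where $j_n$ is the Jacobian of $g_n^{-1}$ on $E$. The last integrands converge uniformly, with supports in a common compact set. Hence $\int_E h\chi=\int_E(h\circ g)\chi$.

**Step 2: weighted ranks are smooth.** For $0\le\psi\in C_c^\infty(M)$, define
$$R_\psi(y)=\int_{F_y}h(y,z)\psi(z)\,\sigma(dz).$$
Put $g^*\psi=(\psi\circ g)J_g$, where $J_g>0$ is the Jacobian of $g$ along the fibers. A change of variables gives
$$R_\psi(gy)=\int_{F_y}h(gy,gz)\,g^*\psi(z)\,\sigma(dz).\tag{3}$$

Fix $y_0$, and take $W_\theta$ and $N$ from the slice version of Lemma A.2. By Step 1 and Fubini's theorem, there is $y_1\in N$ such that, for a.e. $\theta$,
$$R_\psi(W_\theta y_1)=\int_{F_{y_1}}h(y_1,z)\,W_\theta^*\psi(z)\,\sigma(dz).$$
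The factor $h(y_1,z)$ is bounded and does not depend on $\theta$. The other factor is smooth in $(\theta,z)$, with support in a compact set locally uniformly in $\theta$. So the right side is smooth in $\theta$.

Since $\theta\mapsto W_\theta y_1$ is a diffeomorphism onto a set containing $N$, the function $R_\psi$ agrees a.e. on $N$ with a smooth function. These local versions agree on overlaps and define $r_\psi\in C^\infty(M)$. By (2), (3) and continuity,
$$r_\psi\circ g=r_{g^*\psi}\quad\text{everywhere, for all }g\in G.\tag{4}$$

**Step 3: weighted ranks move together.** If $y\prec z$ lie in one fiber, then $R_\psi(y)\le R_\psi(z)$ for every $\psi$. Hence, for any two test functions $\psi,\psi'\ge0$,
$$\big(r_\psi(y)-r_\psi(z)\big)\big(r_{\psi'}(y)-r_{\psi'}(z)\big)\ge0\tag{5}$$
holds a.e. on $E$. By continuity, it holds everywhere on $E$. Letting $z\to y$ gives $dr_\psi(v)\,dr_{\psi'}(v)\ge0$ for every vector $v$ tangent to a fiber.

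**Step 4: at each point, some $dr_\psi$ is nonzero along the fiber.** Take a coordinate box on which $\pi$ is a projection, and a nonzero $\psi\geq0$ supported in it. By Fubini's theorem, some fiber meets the box in a slice on which $\int\psi\,d\sigma>0$ and $r_\psi=R_\psi$ a.e.

Apply Lemma A.1 to the normalized measure $\psi\sigma$. It shows that $r_\psi$ is not constant on this connected slice. So the claim holds at one point. By (4) and transitivity, it holds at every point.

**Step 5: construction of $\varphi$.** Choose countably many $\psi_n$ such that, at every point, some $dr_{\psi_n}$ is nonzero along the fiber. Choose $c_n>0$ small enough that
$$\varphi=\sum_n c_nr_{\psi_n}$$
converges with all derivatives on compact sets. By Step 3, the differentials along a fiber cannot cancel. Thus $(\pi,\varphi)$ is a submersion.

By (4) and (5),
$$\big(\varphi(y)-\varphi(z)\big)\big(\varphi(gy)-\varphi(gz)\big)\ge0\qquad((y,z)\in E,\ g\in G).\tag{6}$$
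Suppose that $(y,z)\in E$ and $\varphi(y)<\varphi(z)$, but $\varphi(gy)=\varphi(gz)$. The differential of $\varphi\circ g$ is nonzero along the fiber. A small move of $y$ in its fiber therefore makes the product in (6) negative, which is impossible. Hence $(\pi,\varphi)$ is invariant.

Finally, restrict to the conull set where $r_{\psi_n}=R_{\psi_n}$ for all $n$. If $y,z$ lie in one fiber and $\varphi(y)<\varphi(z)$, then $R_{\psi_n}(y)<R_{\psi_n}(z)$ for some $n$. This implies $y\prec z$. ∎

**Lemma A.4.** *Suppose that every element of $G_0$ is a.e. increasing. Then there is a diffeomorphism $\Phi$ of $M$ onto a contractible open subset of $\mathbb R^d$ in which every $g\in G$ has the form in Definition 4.1. On a conull set, $\prec$ is lexicographic in $\Phi$.*

*Proof.* Condition (2) holds for every invariant $\pi$, since null subsets of $M$ have null preimages in $E$. Apply Lemma A.3 repeatedly, starting from $k=0$. We obtain invariant submersions $\Phi_k=(\varphi_1,\dots,\varphi_k)$ for $k\le d$. On a conull set, $\Phi_d(y)<_{\rm lex}\Phi_d(z)$ implies $y\prec z$. It remains to show that $\Phi_d$ is injective with contractible image.

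Each $\Phi_k$ is a locally trivial bundle over its open image $B_k$. Indeed, fix $y_0$. For $b$ near $\Phi_k(y_0)$, reachability gives a smooth family $g_b\in G$ with $\Phi_k(g_by_0)=b$. Since $G$ permutes the fibers, $(b,z)\mapsto g_bz$ for $z\in F_{y_0}$ is a local trivialization.

We show by induction that $B_k$ is contractible, starting from the point $B_0$. If $B_k$ is contractible, the bundle is trivial. Since $M$ is connected, the fibers are connected. For $k<d$, the open set $B_{k+1}\subset B_k\times\mathbb R$ therefore has a nonempty interval over each point of $B_k$. A partition of unity gives a continuous section, and $B_{k+1}$ deformation retracts onto it along these intervals. Hence $B_{k+1}$ is contractible.

For $k=d$, the fibers are connected and discrete, so they are points. Take $\Phi=\Phi_d$. The invariance of all the $\Phi_k$ gives the triangular form. ∎

**Proof of Theorem 4.1.** For necessity, apply Lemma A.4 with $G_0=\Gamma$ and $G=\overline\Gamma$. For sufficiency, note that maps of the form in Definition 4.1 preserve $<_{\rm lex}$. ∎

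**Proof of Corollary 4.1.** Contractibility follows from Lemma A.4. A Mahalanobis distance $s$ has a strict minimum at its center $y_0$, which we take to lie in $\Omega_Y$. Since $\varphi_1$ is a submersion, some nearby $y$ has $\varphi_1(y)<\varphi_1(y_0)$ and $s(y)>s(y_0)$. These inequalities hold on an open set of pairs, which contradicts Theorem 4.1. ∎

For Theorem 4.2, we apply the orbit theorem of Stefan [1974] to the families $t\mapsto T_{x+tv,x}$, which generate $\Gamma$. It states that each orbit $O$ is a connected immersed submanifold, and that a smooth map into $\Omega_Y$ with values in $O$ is smooth as a map into $O$.

**Proof of Theorem 4.2.** Let $\Gamma_0$ be generated by the maps $T_{x',x}$ with rational $x,x'$. These countably many generators are increasing off one null Borel set $Z$. By Fubini's theorem, a.e. $y$ satisfies $C_\theta y\notin Z$ for a.e. $\theta$, for every chain length. Fix such a $y$, and let $O=\Gamma y$. If $O$ is a point, there is nothing to prove.

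The proof of Lemma 4.1 applies on $O$ and gives reachability there. By prepending a further chain, we see that each $z\in O$ is the image of a regular point of some map $\theta\mapsto C_\theta y$ into $O$. Hence $Z\cap O$ is null in $O$, and the elements of $\Gamma_0$ are a.e. increasing on $O$.

Chains depend smoothly on their parameters as maps of $O$. Thus every element of $\Gamma|_O$ is a limit of elements of $\Gamma_0|_O$. Apply Lemma A.4. ∎

### A.3 Proofs in Section 5

**Proof of Lemma 5.1.** Condition on $X=x$ and $\tilde X=\tilde x$. Put $R=\rho(Y_x;x)$ and $\tilde R=\rho(Y_{\tilde x};\tilde x)$. By Lemma A.1, almost surely
$$a:=\mathbb I(y\preceq Y_x)=\mathbb I(\rho(y;x)\le R),\qquad b:=\mathbb I(y\preceq Y_{\tilde x})=\mathbb I(\rho(y;\tilde x)\le\tilde R).$$
The evidence determines $U$, so the true answers to the two queries are $(1-a)b$ and $a(1-b)$. Formula (1) returns the same expressions with $b$ replaced by $\hat b=\mathbb I(\rho(y;\tilde x)\le R)$. An error occurs exactly when $b\ne\hat b$. Since $\rho(y;\tilde x)$ is uniform and independent of $U$, this has probability $\mathbb E|R-\tilde R|$. ∎

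**Lemma A.5.** *Let the treatment be continuous, let $\Delta(\prec_n)\to0$, and put $h_n(y,z)=\mathbb I(z\prec_ny)$. Along a subsequence, for every chain length,*
$$h_n(C_\theta y,C_\theta z)-h_n(y,z)\to0\quad\text{for a.e. }(\theta,y,z).\tag{7}$$

*Proof.* Take two independent subjects, with ranks $R_1,R_2$ under $X$ and $\tilde R_1,\tilde R_2$ under $\tilde X$. If the two treatments order the subjects differently, then
$$|R_1-R_2|\le|R_1-\tilde R_1|+|R_2-\tilde R_2|.$$
The ranks $R_1,R_2$ are independent and uniform. By Markov's inequality, this event has probability at most $2t+2\Delta(\prec_n)/t$ for every $t>0$.

So (7) holds in probability for chains of length one, under a distribution equivalent to Lebesgue measure. Pass to a subsequence that converges a.e. Longer chains follow by telescoping, because diffeomorphisms preserve null sets. ∎

**Proof of Theorem 5.1(A).** We use the marker lemma [Kechris and Miller, 2004]. For a Borel automorphism with infinite orbits, it gives decreasing Borel sets with empty intersection, each meeting every orbit. Hence, for $\varepsilon>0$, some Borel set $K$ meets every infinite orbit of $T$ and has $\mathbb P(Y_0\in K)<\varepsilon$.

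On a finite orbit, let $s(y)$ be its lexicographically least point. On an infinite orbit, let $s(y)$ be the first point of $K$ among $y,Ty,T^2y,\dots$. If there is none, let $s(y)$ be the last point of $K$ on the orbit. Then $s$ is Borel, its fibers are countable, and $s(Ty)=s(y)$ for $y\notin K$.

Order outcomes lexicographically by $(s(y),y)$. Since the fibers are null, $\rho(y;x)=\mathbb P(s(Y_x)<_{\rm lex}s(y))$. Thus $|\rho(y;0)-\rho(y;1)|\le\varepsilon$ for all $y$. Also, $\rho(Y_1;1)=\rho(Y_0;1)$ with probability at least $1-\varepsilon$. Hence $\Delta\le2\varepsilon$. ∎

**Proof of Theorem 5.1(B).** Given an invariant index, rank by it and break ties by $<_{\rm lex}$. Its level sets are null, so $\Delta=0$.

Conversely, let $\Delta(\prec_n)\to0$, and assume (7). Fix a positive probability density $p$ on $\Omega_Y$ and put $r_n(y)=\int h_n(y,z)p(z)\,dz$. We show that a subsequence of $r_n$ converges a.e.

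Fix $y_0$. Apply Lemma A.2 to the chains from the proof of Lemma 4.1. Choose $y_1\in N$ such that (7) holds at $y_1$ for a.e. $(\theta,z)$. By a change of variables and dominated convergence, for a.e. $\theta$,
$$r_n(C_\theta y_1)-\int h_n(y_1,z)\,p(C_\theta z)\,|\det DC_\theta(z)|\,dz\to0.$$
Along a subsequence, $h_n(y_1,\cdot)$ converges weak-star in $L^\infty$. The integrals then converge for every $\theta$. By Lemma A.2, $r_n$ converges a.e. on $N$. A countable cover and a diagonal argument give $r_n\to r$ a.e. on $\Omega_Y$, with $r$ Borel.

By Lemma A.1, $r$ is uniform under $p$, and $h_n(y,z)\to\mathbb I(r(z)<r(y))$ a.e. Let $\prec$ rank by $r$, with ties broken by $<_{\rm lex}$. By (7), this order satisfies (2) on $\Omega_Y^2$ for $g=T_{x',x}$ and a.e. $(x,x')$. Let $G_0$ be the group generated by these maps. Every element of $\Gamma$ is a limit of elements of $G_0$. Lemma A.3 with $k=0$ and $G=\Gamma$ gives an invariant index. ∎

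**Proof of Theorem 5.2.** Take a circle inside a closed ball $B\subset\Omega_Y$. Let $K$ be the set of ordered pairs of antipodal points on this circle. It is compact, connected, and invariant under swapping the two points.

Put $V_x(y)=(\partial_{x^1}f)(x,f_x^{-1}y)$. Fix distinct treatments $x_1,\dots,x_{2d+1}$, and consider the condition
$$\text{the vectors }\big(V_{x_i}(y),V_{x_i}(z)\big)\text{ span }\mathbb R^{2d}\text{ for every }(y,z)\in K.\tag{8}$$

*Condition (8) implies $\inf\Delta>0$.* Otherwise, take a sequence satisfying (7). Let chains act diagonally on pairs. By (8), Lemma A.2 applies at each $p_0\in K$, with $\theta_0=(x_1,x_1,\dots,x_{2d+1},x_{2d+1})$.

Choose $p_1\in N$ at which (7) holds for a.e. $\theta$. Pass to a subsequence along which $h_n(p_1)$ is constant. Then $h_n$ converges a.e. on $N$ to a constant in $\{0,1\}$.

Cover $K$ by finitely many such neighborhoods, passing to successive subsequences. Since $K$ is connected, all the constants agree. This contradicts $h_n(y,z)+h_n(z,y)=1$ near $K$.

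*Condition (8) is dense and open.* Choose $\chi\in C_c^\infty(\Omega_Y)$ equal to one near $B$. Choose $\beta_i\in C_c^\infty(\Omega_X)$ with $\beta_i(x_j)=0$ and $\partial_{x^1}\beta_i(x_j)=\delta_{ij}$. For affine maps $P_i:\mathbb R^d\to\mathbb R^d$, define
$$\tilde f_x=S_x\circ f_x,\qquad S_x(y)=y+\chi(y)\sum_i\beta_i(x)P_i(y).$$
For small $P=(P_i)$, every $S_x$ is a diffeomorphism of $\Omega_Y$. On $B$, the perturbation changes $V_{x_i}$ to $V_{x_i}+P_i$.

Since $y\neq z$ on $K$, the $2d\times(2d+1)$ matrix in (8) is a surjective affine function of $P$ at each point of $K$. The rank-deficient matrices form a finite union of submanifolds of codimension at least two. So do their preimages in the space of triples $(P,y,z)$ with $(y,z)\in K$. As $\dim K=1$, these preimages project to a null set of parameters $P$. Hence (8) holds for arbitrarily small $P$.

Finally, $K$ is compact, and the points $(x_i,f_{x_i}^{-1}y)$ with $y\in B$ are interior to the compact set
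$$\Big\{(x,u):x\in\bigcup_i\operatorname{supp}\beta_i,\ f_x(u)\in\operatorname{supp}\chi\Big\}.$$
Thus (8) persists under changes that are $C^1$-small on this set. ∎

### A.4 Proofs in Section 6

**Proof of Theorem 6.1.** The linear part of $T_{x',x}$ is $A(x')A(x)^{-1}$. A basis as in the statement therefore gives triangular coordinates.

Conversely, let $\prec$ be admissible. Translations give Assumption 4.1, so Lemma A.4 applies with $G=\overline\Gamma$. Every $g\in\overline\Gamma$ preserves the fields of subspaces $\ker d\Phi_k$. It also preserves the half of $\ker d\Phi_{k-1}$ on which $d\varphi_k>0$. By translation invariance, these subspaces and half-spaces do not depend on the point.

Take the linear coordinates $\ell_k=d\varphi_k(0)$. The linear parts of all counterfactual maps are then lower triangular with positive diagonal.

Suppose that $\ell_j(z-y)=0$ for $j<k$ and $\ell_k(z-y)>0$. Along the segment from $y$ to $z$, the map $\Phi_{k-1}$ is constant and $\varphi_k$ increases. Hence $\Phi$ and $(\ell_1,\dots,\ell_d)$ define the same lexicographic order. ∎
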